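# SIGNALS WITH A CONTINUUM OF GREY LEVELS THAT ARE INVISIBLE TO A SLIDING WINDOW

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The rank detectors of Katsevich and Ramm find discontinuities of a noisy signal from the first or second moments of the brightest points in a sliding ball of fixed radius. We ask whether a signal can escape such a detector at every position of the ball. On $\mathbb R^p$, $p\ge3$, and on any given disc in the plane, we construct a Borel signal with a continuum of values such that every Borel union of its level sets has zero first moment about the center of every window. For every continuous noise distribution, the edge statistic then has the same limit, as the step of a randomly shifted grid tends to zero, as it has for pure noise. An analogous signal exists for the thin line detector. The construction also gives a signal whose histogram is exactly uniform in every window, and hence partitions that divide every window in arbitrary prescribed proportions. On the whole space, no set with $C^2$ boundary satisfies the moment identity of either detector, and no nonconstant bounded function satisfies both. The existence theorem does not cover the whole plane.

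*Key words and phrases.* Edge detection, thin line detection, Pompeiu problem, convex integration.

## 1. INTRODUCTION

This paper concerns the signals that the algorithms of Katsevich and Ramm [7] cannot see. The setting is the following: 1) a signal $s(x)$, $x\in\mathbb R^p$, is measured on a fine grid with independent, identically distributed errors; 2) a ball $B_R(x)$ of fixed radius, the window, slides over the grid; 3) in each window one selects a fixed fraction of the points, those with the largest measured values. There are two ways to use these points.

*Variant I (edges).* Their centroid is compared with $x$.

*Variant II (thin lines and spots).* Their matrix of second moments about $x$ is compared with that of uniformly scattered points.

It is shown in [7] that the statistics separate from their pure noise values at a locally flat edge, a thin line or a spot. We ask the converse question: *if a statistic has its pure noise limit in every window, must the signal be constant?*

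The corresponding linear question is classical: suitable plane waves have zero integral over all balls of one radius [12]. But the detectors use ranks, and the noise distribution is unknown. To be invisible for all noise distributions, it is natural to require that every function $\varphi(s)$ of the signal satisfy the same convolution equation. We show that this can happen.

The closest earlier question is due to Banakh and Protasov [1]. They asked whether a measurable planar set can contain exactly half of every unit disc. We obtain the analogue in all dimensions $p\ge3$, with arbitrary proportions and even a continuum of colors. In the plane we obtain it on bounded regions only, so their question as posed is not answered here. In the direction of rigidity, Kolountzakis and Parissis [8] bound from below the circle discrepancy of checkerboard colorings. Bucur and Fragalà [2] study sets of finite measure that meet in equal volumes the balls of one radius centered on their boundary.

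Indicator functions with small spectrum were constructed by Kargaev [6] and by Nazarov and Olevskii [9]. From [9] we take the idea of driving a function to the values 0 and 1 by adding faster and faster oscillations. The use of strict subsolutions and of the Baire theorem follows convex integration as in De Lellis and Székelyhidi [3]. In our problem the oscillations cannot be localized: their energy is repeated along infinite arithmetic progressions, as the theory of defect measures [4] suggests. The main new point is a way to keep all the remaining covariances of the colors distributed along such progressions.

Section 2 states the results. Sections 3 and 4 develop the tools, Section 5 proves the existence theorem, and Section 6 proves the rigidity statements. Two estimates are deferred to the Appendix.

## 2. INVISIBLE SIGNALS

For $q\ge0$ let $K_q(x)=(R^2-|x|^2)^q$ for $|x|<R$, and $K_q(x)=0$ otherwise.

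**Theorem 1.** *Fix $R>0$ and $q\ge0$. Let $G$ be either $\mathbb R^p$, $p\ge3$, or a closed disc in $\mathbb R^2$. There is a Borel function $s:G\to[0,1]$ such that*
$$\int\varphi(s(y))K_q(y-x)\,dy=\int_0^1\varphi(u)\,du\int K_q(y)\,dy\tag{2.1}$$
*for every bounded Borel function $\varphi$ and every window $B_R(x)\subset G$.*

For $q=0$ the histogram of $s$ is uniform in every window. Composing $s$ with a quantile function gives any other histogram.

Now differentiate (2.1) in $x$, having enlarged the disc if $p=2$. For $q=1$, every function $f=\varphi(s)$ satisfies
$$\int_{B_R(x)}(y-x)f(y)\,dy=0.\tag{2.2}$$
For $q=2$, apply $\partial_i\partial_j-\delta_{ij}\Delta/(p+2)$ to get
$$\int_{B_R(x)}\Big[(y-x)(y-x)^T-\frac{R^2}{p+2}I\Big]f(y)\,dy=0.\tag{2.3}$$

**Corollary.** *Let $s$ be given by Theorem 1 with $q=1$ (respectively $q=2$), and let $\psi$ be bounded and Borel. Measure $\psi(s)$ on a grid shifted by a uniformly distributed random vector, with errors having a continuous distribution function $F$. As the grid step tends to zero, the statistic of Variant I (respectively II) in any fixed window converges in probability to the same limit as for the zero signal.*

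*Proof.* Because of the random shift, Riemann sums of bounded Borel functions converge in probability to their integrals. Let $\pi_0\in(0,1)$ be the selected fraction. Choose $m$ so that $f=1-F(m-\psi(s))$ has mean $\pi_0$ over the window. The selected points and the points with measured value above $m$ form nested sets. By the law of large numbers they differ by a vanishing fraction. So the moments of the selected points converge to those of the density $f$, and (2.2) or (2.3) applies. ∎

One can take, for instance, the two-level signal $\psi(s)=D\,1_{\{s<\gamma\}}$, with any jump $D\neq0$ and any $\gamma\in(0,1)$. It takes both values in every window. The Corollary concerns limits only. We claim nothing about rates, or about tests whose threshold shrinks with the grid step.

**Theorem 2.** *Let $x$ range over all of $\mathbb R^p$.*

*a) Let $p\ge2$, and let the open set $E$ lie on one side of its boundary, a nonempty closed embedded $C^2$ hypersurface. Then $1_E*K_q$ is nonconstant for every $q\ge0$. In particular, $1_E$ satisfies neither (2.2) nor (2.3).*

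*b) If $p=1$, an indicator function satisfying (2.2) is constant a.e.*

*c) A bounded function satisfying both (2.2) and (2.3) is constant a.e.*

## 3. CHAINS, PENCILS AND WAVES

Rescale so that $R=1/2$. The Fourier transform of $K_q$ is a multiple of $|\xi|^{-\nu}J_\nu(|\xi|/2)$, where $\nu=p/2+q$. It vanishes on spheres $|\xi|=\lambda_k$, and McMahon's expansion [11, §15.53] gives
$$\lambda_{k+1}-\lambda_k=2\pi+O(1/k).\tag{3.1}$$
For $p>3$ we seek $s$ depending on three coordinates, keeping these $\lambda_k$. So in Sections 3–5 either $p=3$ and $G=\mathbb R^3$, or $p=2$ and $G$ is a disc.

Let $S$ be the unit sphere, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\varrho=\langle x\rangle^{1-p}$. Note that $\varrho\in L^2(G)$. Let $\Omega^{\alpha'}$ denote products of the fields $x_i\partial_j-x_j\partial_i$. We write $e=O_\lambda(h)$ if
$$|\partial^\alpha\Omega^{\alpha'}e|\le C\lambda^{|\alpha|}h\quad\text{for }|\alpha|+|\alpha'|\le2,$$
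with $C$ independent of $\lambda$.

Let $\mathcal W$ consist of the real parts of finite sums of functions $\int_Sg(\theta)e^{i\lambda_k\theta\cdot x}d\theta$ with $g\in C^\infty(S)$. This space is translation invariant and is annihilated by convolution with $K_q$. For $w\in\mathcal W$, all the derivatives $\partial^\alpha\Omega^{\alpha'}w$ are $O(\varrho^{1/2})$.

A *chain* is a set $x+\mathbb Z\theta$ together with its direction $\theta\in S$. A function of chains is a function $a(x,\theta)$ with $a(x+\theta,\theta)=a(x,\theta)$. Put
$$x^\perp=x-(x\cdot\theta)\theta,\qquad Pa(x)=\int_Sa(x,\theta)\,d\theta .$$
Let $C_0$ be the space of continuous functions of chains that tend to zero as $|x^\perp|\to\infty$. Identifying functions that agree on $G$, define
$$\|e\|_*=\inf\{\sup|a|:\ a\in C_0,\ Pa=e\},$$
$$\mathcal A=\{Pa:\ a>0,\ a-c\in C_0\text{ for some constant }c>0\},$$
$$\mathcal C=\{Pa:\ a\ge0\text{ is smooth and vanishes for large }|x^\perp|\}.$$
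If $U\in\mathcal A$, then $\inf U>0$, $U+\mathcal C\subset\mathcal A$, and $U+e\in\mathcal A$ whenever $\|e\|_*$ is small enough. For $p=3$, $U$ has the limit $U(\infty)=c|S|$. Every $V\in\mathcal C$ is $O(\varrho)$.

The next two lemmas are proved in the Appendix.

**Lemma 1.** *If $e$ is smooth on $\mathbb R^p$, $\lambda\geq1$, and $|\partial^\alpha\Omega^{\alpha'}e|\le\epsilon\lambda^{|\alpha|}\langle\lambda x\rangle^{-2/3}$ for $|\alpha|+|\alpha'|\le2$, then $\|e\|_*\le C\epsilon$. In particular, $\|e\|_*\to0$ as $\lambda\to\infty$ in each of the following cases:*

- *$e=O_\lambda(\lambda^{-1}\langle x\rangle^{-1})$;*
- *$e=O_\lambda(\langle x\rangle^{-1})$ and $e=0$ for $|x|\le\lambda^3$.*

For a compactly supported $g(x,\theta)$, let $g^\#=\sum_mg(x+m\theta,\theta)$. This is a function of chains, and
$$Pg^\#(y)=\sum_{m\in\mathbb Z}\int_Sg(y+m\theta,\theta)\,d\theta.\tag{3.2}$$
For a finite sum $\Phi=\sum_jn_j|x+j\theta|$ with integers $j,n_j$, put
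$$\Phi_m=\frac{|x^\perp|}{1+|m|}\sum_j\frac{n_j(m+j)}{|x+j\theta|},\qquad\Phi_\infty=|x^\perp|\sum_j\frac{n_j}{|x+j\theta|}.$$

**Lemma 2.** *Fix $\Phi$ and $\delta>0$. Let $g=c\,e^{i\lambda\Phi}$, where $c(x,\theta)$ is supported in $\{|x|\le2\lambda^3,\ |x^\perp|\ge\delta\langle x\rangle\}$. Suppose that $c$, and its derivatives under joint rotations of $x$ and $\theta$, have all their $(x,\theta)$-derivatives bounded uniformly in $\lambda$. Then the terms of (3.2) for which $|\Phi_m|\ge\delta$ on $\operatorname{supp}c$ have sum $O_\lambda(\lambda^{-1}\varrho)$.*

Let $Q(\theta,t)\ge0$ be smooth, 1-periodic in $t$, and zero for $t$ near $\mathbb Z$. The *pencil* with center $z$ and profile $Q$ is the function
$$\beta_{z,Q}(z+r\omega)=r^{1-p}\big(Q(\omega,r)+Q(-\omega,-r)\big),\qquad r>0,\ \omega\in S.$$
For every Borel set $D$, polar coordinates give
$$\int_D\beta_{z,Q}\,dx=\int_S\int_0^1Q(\theta,t)\,\#\big(D\cap(z+(t+\mathbb Z)\theta)\big)\,dt\,d\theta.\tag{3.3}$$

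**Lemma 3.** *a) If $U\in\mathcal A$ and $\beta$ is a pencil, then $U+\beta\in\mathcal A$.*

*b) Every $V\in\mathcal C$ is a limit of finite sums of pencils in the norm $\|e\|_*+\sup|e|/\varrho$.*

*Proof.* Let the profiles $Q_z$ depend smoothly on $z$, vanish for large $z$, and vanish for $t$ in a fixed neighborhood of $\mathbb Z$. Then
$$\int\beta_{z,Q_z}\,dz=Pa,\qquad a(x,\theta)=\int_{\mathbb R}Q_{x-t\theta}(\theta,t)\,dt.\tag{3.4}$$
All the derivatives $\partial^\alpha\Omega^{\alpha'}$ of a pencil are $O(\varrho)$. Hence $z\mapsto\beta_{z,Q_z}$ is continuous in the norm $\sup\varrho^{-1}\sum_{|\alpha|+|\alpha'|\le2}|\partial^\alpha\Omega^{\alpha'}\cdot|$. By Lemma 1 this norm dominates the one in b).

Averaging a pencil over nearby centers therefore approximates it by elements of $\mathcal C$. This proves a).

For b), write $V=Pa$. Take a nonzero smooth periodic $\kappa(t)\ge0$ vanishing near $\mathbb Z$. Take $0\le\chi\in C_c^\infty$ equal to 1 on a ball so large that $N(x,\theta)=\int\chi(x-t\theta)\kappa(t)\,dt$ is positive on $\operatorname{supp}a$. Use (3.4) with
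$$Q_z(\theta,t)=\chi(z)\kappa(t)\,(a/N)(z+t\theta,\theta),$$
and pass to Riemann sums. ∎

Next we realize a pencil as the energy of a wave. Put the center at the origin and write $x=r\omega$. Let $b(\theta,t)=\sum_jb_j(\theta)e^{2\pi ijt}\ge0$ be smooth and vanish for $|t|\le r_0$, where $0<r_0<1/2$. Put $[b]=\sup_\theta\sum_j|b_j(\theta)|$, and let $\beta$ be the pencil with profile $b^2$.

**Lemma 4.** *Suppose that $b=0$ for $\theta$ outside a cap $I$ of angular diameter $\kappa<1$. There are $w_k\in\mathcal W$ and smooth functions $A_k,A$, supported in the double cone over $I$, such that, with $\lambda=\lambda_k$,*
$$w_k=\operatorname{Re}(A_ke^{i\lambda r})+O_\lambda(\lambda^{-1}\varrho^{1/2}),\qquad|A|^2=2\beta,\qquad|A_k|,|A|\le\sqrt2\,[b]\,r^{(1-p)/2}.$$
*The functions $A_k,A$ vanish for $r\le r_0/2$. All their derivatives $\partial^\alpha\Omega^{\alpha'}$ are $O(\varrho^{1/2})$, and those of $A_k-A$ are $O(\lambda^{-1}\langle x\rangle\varrho^{1/2})$.*

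*Proof.* Put
$$w_k=\sqrt2\,(\lambda/2\pi)^{(p-1)/2}\operatorname{Re}\sum_{|j|\le k/2}\int_Sb_j(\theta)e^{i\lambda_{k+j}\theta\cdot x}d\theta,$$
$$A_k=\sqrt2\,e^{-i\pi(p-1)/4}r^{(1-p)/2}\chi(r)\sum_{|j|\le k/2}\big(b_j(\omega)+\overline{b_j(-\omega)}\big)e^{i(\lambda_{k+j}-\lambda)r}.$$
Here $\chi$ is a cutoff with $\chi=0$ for $r\le r_0/2$ and $\chi=1$ for $r\ge r_0$. Define $A$ by replacing the last sum with $b(\omega,r)+b(-\omega,-r)$, whose two terms have disjoint supports.

By (3.1), $\lambda_{k+j}-\lambda-2\pi j=O(|j|/k)$. Since the $b_j$ decrease rapidly in $C^\infty$, the bounds on $A_k$ and $A$ follow.

For $\mu r\ge1$, stationary phase [10, Ch. VIII] gives
$$\int_Sg\,e^{i\mu\theta\cdot x}d\theta=\Big(\frac{2\pi}{\mu r}\Big)^{\frac{p-1}2}\sum_\pm e^{\pm i(\mu r-\pi(p-1)/4)}\big(g(\pm\omega)+g_\pm(\mu r,\omega)\big).$$
Here $g_\pm$ are symbols of order $-1$ in $\mu r$, each seminorm of which is controlled by finitely many derivatives of $g$. This proves the formula for $w_k$ when $r\ge r_0$.

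Let $r\le r_0$. Replace $\lambda_{k+j}$ in $w_k$ by $\lambda+2\pi j$ and restore the rapidly decreasing tail. The integrand becomes $b(\theta,\theta\cdot x)e^{i\lambda\theta\cdot x}=0$. For $\mu\asymp\lambda$, the $\mu$-derivative of $\int ge^{i\mu\theta\cdot x}d\theta$ is
$$O_\lambda\big((\lambda^{-1}+r)\langle\lambda r\rangle^{(1-p)/2}\big)=O_\lambda(\lambda^{(1-p)/2}),$$
because $p\le3$. So the replacement changes $w_k$ by $O_\lambda(\lambda^{-1})$. Also $A_ke^{i\lambda r}=O_\lambda(\lambda^{-1})$ in this region, since $A=0$ there. ∎

In particular, $|w_k|\le\sqrt{2\beta}+o(1)$ uniformly on $G$. Moreover, $w_k$ and $w_k^2-\beta$ tend to zero weak-$*$ in $L^\infty(G)$.

## 4. ABSORPTION OF THE OSCILLATIONS

From now on, identities, inequalities and integrals refer to $G$ unless otherwise stated. Keep the notation of Lemma 4.

**Lemma 5.** *Let $\sigma=U+V$ with $U\in\mathcal A$, $V\in\mathcal C$. Let*
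$$e_k=\phi w_k+\iota(w_k^2-\beta),$$
*where $\iota\in\{0,\pm1\}$, $|\phi|\le2$, and all $\partial^\alpha\Omega^{\alpha'}\phi$ are bounded. Assume that*
$$|\phi|\sqrt{2\beta}+|\iota|\beta\le\sigma/4.$$
*If $p=3$, assume also that $\kappa[b]\le c_*\sigma(\infty)$, where $c_*$ is a small absolute constant. Then, for every $\epsilon>0$ and all large $k$,*
$$\sigma+e_k=U'+V',\qquad U'\in\mathcal A,\quad V'\in\mathcal C,\qquad\Big|\frac{V'}{\sigma+e_k}-\frac V\sigma\Big|\le\epsilon\varrho.$$

*Proof.* Write $U=Pa_U$ and $V=Pa_V$. Put $c_1=\phi A$ and $c_2=\iota A^2/2$, and define $c_{1,k},c_{2,k}$ in the same way from $A_k$. Then $|c_1|+|c_2|\le\sigma/4$.

If $p=3$, let $\chi$ be a radial cutoff equal to 1 for $r\le L$ and to 0 for $r\ge2L$, with $L$ large. Let $\chi_k$ be such a cutoff with $\lambda^3$ in place of $L$. Put
$$e'=\chi\operatorname{Re}\sum_{n=1}^2c_ne^{in\lambda r},\qquad e''=(1-\chi)\chi_k\operatorname{Re}\sum_{n=1}^2c_{n,k}e^{in\lambda r}.$$
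If $p=2$, put $e''=0$. In this case take $\chi=1$ on $G$, supported so close to $G$ that $|c_1|+|c_2|\le P(a_U+a_V)/3$ on its support. In both cases Lemmas 4 and 1 give
$$\|e_k-e'-e''\|_*\to0.\tag{4.1}$$

*The near part.* The compact set $Y=\operatorname{supp}(\chi A)$ contains no point with $|x|\in\mathbb Z$. Consider the finitely many phases
$$\Phi=\sum_{j\in J}n_j|x+j\theta|,\qquad0\in J\subset\mathbb Z\cap[0,\operatorname{diam}Y],\quad n_j\in\{\pm1,\pm2\}.$$
Let $Z$ be the set of chains $x+\mathbb Z\theta$ such that $x+J\theta\subset Y$ and $\Phi_m(x,\theta)=0$, for one of these phases and some $m\in\mathbb Z\cup\{\infty\}$ with $(J,m)\ne(\{0\},0)$. Since $\Phi_m\to\pm\Phi_\infty$ uniformly as $m\to\pm\infty$, the set $Z$ is compact.

We claim that, for each $y\in Y$, almost no chain through $y$ belongs to $Z$. On these chains each equation $\Phi_m=0$ reads
$$|y^\perp|\sum_jn_j'\,(|y|^2+j^2+2j|y|u)^{-1/2}=0,\qquad u=\theta\cdot y/|y|,$$
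with integers $n'_j$ that are not all zero. It suffices to show that the analytic functions of $u$ in this sum are linearly independent over $\mathbb Q$.

The function with $j=0$ is constant. For $j\neq0$ the $j$-th function is singular at $u=-(|y|/j+j/|y|)/2$. Two distinct indices $j,j'$ give the same singularity only if $jj'=|y|^2$. In that case the two functions are proportional, with ratio $|y|/|j|$. This ratio is irrational, since $|y|^2\in\mathbb Z$ and $|y|\notin\mathbb Z$. The claim follows.

By Dini's theorem there are smooth functions of chains $0\le\tilde a_U\le a_U$ and $0\le\tilde a_V\le a_V$, vanishing near $Z$, such that $P\tilde a_U$ and $P\tilde a_V$ are as close as we wish to $U$ and $V$, uniformly on $Y$. Put
$$\tilde a=\tilde a_U+\tilde a_V,\qquad h=\frac{e'}{P\tilde a},\qquad\Pi(x,\theta)=\prod_{m\in\mathbb Z}\big(1+h(x+m\theta)\big).$$
We may assume that $P\tilde a\ge\frac23\sigma$ on $Y$, so that $|h|\le1/2$. Then $\Pi$ has a positive lower bound independent of $k$.

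Expand the product, and index each finite subset of a chain by its first point. This writes $\tilde a_U(\Pi-1)$ as a finite sum of functions $(ce^{i\lambda\Phi})^\#$, with the above phases and with amplitudes $c$ independent of $k$. In (3.2), the terms with $(J,m)=(\{0\},0)$ add up to $hP\tilde a_U$. Lemma 2 applies to all the others, because $\tilde a_U$ vanishes near $Z$. Thus
$$P\big(\tilde a_U(\Pi-1)\big)=hP\tilde a_U+O_\lambda(\lambda^{-1}\varrho),\tag{4.2}$$
and the same holds for $\tilde a_V$.

*The far part ($p=3$).* Fix a smooth $\psi\ge0$, supported in $[-1/2,1/2]$, with $\int_S\psi(\omega\cdot\theta)\,d\theta=1$. Put $a''=(e''(x)\psi(\omega\cdot\theta))^\#$. For $\Phi=n|x|$ and $m\ne0$ one has $|\Phi_m|\ge\sqrt3/4$ on the support of $\psi(\omega\cdot\theta)$. So Lemma 2 gives
$$Pa''=e''+O_\lambda(\lambda^{-1}\varrho).\tag{4.3}$$
Note that $a''=0$ on the chains with $|x^\perp|<L/2$.

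Consider a chain with $d=|x^\perp|\ge L/2$. The points of the chain that contribute to $a''$ or to $\Pi$ lie in the double cone over $I$ and satisfy $d\le r\le4d$. They belong to at most two segments, each of length at most $16d\kappa$. Hence the sum of $1/r$ over these points is at most $32\kappa+4/L$.

For large $L$ and $r\ge L/2$ one has $|e'|,|e''|\le3[b]/r$ and $\sigma\ge\sigma(\infty)/2$. Let $c_\infty=\sigma(\infty)/|S|$ be the limit of $a_U$. If $c_*$ is small and $L$ is large, then on every such chain
$$a_U\ge c_\infty/2,\qquad\Pi\ge1-\sum|h|\ge3/4,\qquad|a''|\le c_\infty/4.$$

*Conclusion.* Put $a''=0$ if $p=2$. The function
$$a_U'=a_U+\tilde a_U(\Pi-1)+a''\ \ge\ a_U\min(1,\Pi)-|a''|$$
has a positive lower bound independent of $k$, and $a_U'-a_U\in C_0$. Define
$$V'=P\big(a_V+\tilde a_V(\Pi-1)\big)\in\mathcal C,\qquad U'=\sigma+e_k-V'.$$
By (4.1)–(4.3) and Lemma 1, $\|U'-Pa'_U\|_*\to0$. So $U'\in\mathcal A$ for large $k$.

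Finally, (4.2) for $\tilde a_V$ gives
$$V'-\frac V\sigma(\sigma+e_k)=e'\Big(\frac{P\tilde a_V}{P\tilde a}-\frac V\sigma\Big)-\frac V\sigma(e_k-e')+O(\lambda^{-1}\varrho).$$
Here $V/\sigma=O(\varrho)$. Also $|e_k-e'|\le C/L+o(1)$, the term $C/L$ being absent if $p=2$. The first term on the right is supported in $Y$. Choose first $L$, then $\tilde a_U$ and $\tilde a_V$, and then $k$. The right side becomes an arbitrarily small multiple of $\varrho$, while $\sigma+e_k\ge\sigma/2$. ∎

A *state* is a vector $f=(f_1,\dots,f_n)$ such that
$$f_i\in\gamma_i+\mathcal W,\qquad f_i>0,\qquad\sum_if_i=1,\qquad f_if_j\in\mathcal A\ \text{ for all }i,j,$$
where the $\gamma_i$ are positive constants. The case $i=j$ is included. One may think of $f_i(x)$ as the probability that $x$ will receive the $i$-th color. Write
$$f^w=(f_1+w,\,f_2-w,\,f_3,\dots,f_n),\qquad H(v,t)=v^4+6v^2t+3t^2.$$

**Lemma 6.** *There is an absolute constant $c^*>0$ with the following property. Let $f$ be a state with*
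$$f_1f_2=U+V+\beta+\Sigma,\qquad\sqrt\beta\le c^*(U+V).$$
*Here $U\in\mathcal A$, $V\in\mathcal C$, $\Sigma$ is a finite sum of pencils, and $\beta$ is a pencil with profile $b^2$, where $b\ge0$ is smooth. Then there is $w\in\mathcal W$ such that $f^w$ is a state and*
$$f_1^wf_2^w=U'+V'+\Sigma,\qquad U'\in\mathcal A,\quad V'\in\mathcal C.$$
*Moreover, for any $\epsilon>0$ one can arrange that:*

*a) $w$, $U'-U$ and $V'-V$ lie in a prescribed weak-$*$ neighborhood of zero;*

*b) $|V'/(U'+V')-V/(U+V)|\le\epsilon\varrho$;*

*c) $\int H(v+w,t)\le\int H(v,t+\beta)+\epsilon$ for finitely many prescribed pairs $(v,t)$, where $v\in\mathcal W$ and $t$ is continuous with $0\le t\le C\varrho$.*

*Proof.* Put $\sigma=U+V$. Suppose first that $16\sqrt\beta\le\sigma$, and that $b$ is supported in a cap with $\kappa<1$ and $\kappa[b]\le c_*\min_i\gamma_i^2$. Take $w=w_k$. Since $f_1,f_2\ge f_1f_2\ge\sigma$, the components of $f^w$ are positive for large $k$.

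Apply Lemma 5 to each product that changes, using the following data:

| Product | Function in the role of $\sigma$ | $\phi$ | $\iota$ |
|---|---|---|---|
| $f_1f_2$ | $U+V$ | $f_2-f_1$ | $-1$ |
| $f_if_l$, $i\le2<l$ | $f_if_l$ | $\pm f_l$ | $0$ |
| $f_i^2$, $i\le2$ | $f_i^2+\beta$ | $\pm2f_i$ | $1$ |

In the last two rows the component from $\mathcal C$ is zero. The inequality $16\sqrt\beta\le\sigma\le\min(f_1,f_2)$ gives the hypothesis of Lemma 5 in each row. Together with Lemma 3a), this shows that $f^w$ is a state and proves b). Assertion a) follows from b), since $w_k$ and $e_k$ tend weakly to zero.

The integrands in c) are $O(\varrho^2)$ uniformly in $k$. By the Riemann–Lebesgue lemma,
$$\int H(v+w_k,t)\to\int\Big(H(v,t+\beta)-\tfrac32\beta^2\Big),$$
which proves c).

For general $b$, take a smooth partition $\sum_l\chi_l(\theta)^2=1$, subordinate to sufficiently small caps whose overlap is bounded by an absolute constant. Note that $[\chi_lb]\le[b]$. Apply the case just proved successively to the pencils $\beta_l$ with profiles $(\chi_lb)^2$, whose sum is $\beta$.

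The $l$-th step changes $U+V$ pointwise by at most $3\sqrt{\beta_l}+o(1)$, and $\sum_l\sqrt{\beta_l}\le C\sqrt\beta$. So, if $c^*$ is small, $U+V$ stays above $\sigma/2\ge16\sqrt\beta$ and every step is permitted. Assertions a) and b) accumulate over the steps. For c), use at step $l$ the pair consisting of $v$ plus the earlier waves and $t+\sum_{l'>l}\beta_{l'}$. ∎

## 5. JUSTIFICATION OF THE CONSTRUCTION

The last auxiliary result separates two colors on a given ball.

**Lemma 7.** *Let $f$ be a state, $B$ a ball and $\epsilon>0$. Every weak-$*$ neighborhood of zero contains some $v\in\mathcal W$ such that $f^v$ is a state and $\int_Bf_1^vf_2^v<\epsilon$.*

*Proof.* Below, $o(1)$ denotes errors that can be made as small as we wish at the moment they arise. We choose them with an arbitrarily small sum.

*Step 0.* Write $f_1f_2=Pa$. Choose a smooth $a_V$ with $0\le a_V<a$, vanishing for large $|x^\perp|$ and close to $a$ on the chains that meet $B$. This gives
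$$f_1f_2=U+V,\qquad U\in\mathcal A,\quad V\in\mathcal C,\qquad\int_BU<\epsilon/4.$$
Choose $M$ with $V/(U+V)\le(M-1)\varrho$, and $T$ with $e^{-T}|B|<\epsilon/4$. The parameters $\eta\le\gamma_1\gamma_2/8$ and $\tau=T/N$ will be chosen later.

We perform $N$ rounds, each consisting of Steps 1 and 2 below. These steps increase $V/(U+V)$ only through the errors in Lemma 6b). So this ratio stays below $M\varrho$.

*Step 1.* Let $g$ be the current state, with $g_1g_2=U+V$. By Lemma 3b), choose a finite sum of pencils $\Sigma=\sum_i\beta_i$ so close to $\tau V$ that
$$\Sigma\le2\tau M\varrho,\qquad\Sigma\le2\tau g_1g_2,\qquad(1-\tau)U\le U+\tau V-\Sigma\in\mathcal A.$$
Replace $U$ by $U+\tau V-\Sigma$ and $V$ by $(1-\tau)V$. Now $g_1g_2=U+V+\Sigma$.

*Step 2.* Treat the pencils $\beta_i$ in turn. Let $v_i$ be the sum of the waves added in this round before $\beta_i$ is treated. Let $D_i$ be the compact subset of $G$ on which $g_1^{v_i}g_2^{v_i}\le\eta$.

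Let $Q_i$ be the profile of $\beta_i$. Multiplying $\sqrt{Q_i}$ by a cutoff, choose a smooth $b\ge0$ with $b^2\le Q_i$ that vanishes on the chains of the pencil that meet $D_i$. By (3.3) this can be done with
$$\iint(Q_i-b^2)\,dt\,d\theta\le\int_{D_i}\beta_i+o(1).\tag{5.1}$$
Add the pencil with profile $Q_i-b^2$ to $U$, as Lemma 3a) permits. Apply Lemma 6 to the pencil with profile $b^2$.

The hypothesis of Lemma 6 holds if $\tau$ is small in terms of $\eta$ and $M$. Indeed, this pencil is at most $2\tau M$, and wherever it is nonzero one has $U+V\ge\eta-2\tau M$.

After $N$ rounds, $\int_BV\le(1-\tau)^N|B|+o(1)<\epsilon/2$. It remains to bound the growth of $\int_BU$, which comes from (5.1).

Let $v$ be the sum of all the waves added since Step 0. Iterating Lemma 6c) through one round gives
$$\int v_{\rm end}^4\le\int H(v_{\rm start},\Sigma)+o(1)\le\int(v_{\rm start}^2+3\Sigma)^2+o(1).$$
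Hence $\|v^2\|_2\le6TM\|\varrho\|_2+1$ at the start of every round.

On the set $\{g_1g_2\le2\eta\}$ one has $g_1\le\gamma_1/2$ or $g_2\le\gamma_2/2$. Since $f_i-\gamma_i\in L^4(G)$, the measure of this set is at most a constant $C_1$ independent of $\eta$ and $N$.

Within a round, put $\Sigma_i=\sum_{j\ge i}\beta_j$. Lemma 6c) also gives
$$\int H(v_{i+1},2\Sigma_{i+1})\le\int H(v_i,2\Sigma_i)-6\int v_i^2\beta_i+o(1).$$
Summing over $i$, one obtains
$$\sum_i\int v_i^2\beta_i\le2\int\Sigma^2+o(1)\le8\tau^2M^2\|\varrho\|_2^2+o(1).$$
Since $|g_1^{v_i}g_2^{v_i}-g_1g_2|\le|v_i|$, one has $D_i\subset\{g_1g_2\le2\eta\}\cup\{|v_i|\ge\eta\}$. Therefore
$$\sum_i\int_{D_i}\beta_i\le4\tau\eta C_1+8\tau^2\eta^{-2}M^2\|\varrho\|_2^2+o(1).$$

A chain has at most $1+\operatorname{diam}B$ points in $B$. By (3.3) and (5.1), the total growth of $\int_BU$ over the $N$ rounds is at most
$$(1+\operatorname{diam}B)\,T\big(4\eta C_1+8\tau\eta^{-2}M^2\|\varrho\|_2^2\big)+o(1).$$
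Choose $\eta$ small and then $N$ large, so that this is less than $\epsilon/4$. The weak smallness of $v$ follows from Lemma 6a). ∎

*Proof of Theorem 1.* Consider the measurable families $(\mu_x)_{x\in G}$ of probability measures on $[0,1]$. Give them the topology of weak-$*$ convergence of the functions $x\mapsto\int\varphi\,d\mu_x$, $\varphi\in C[0,1]$. They form a compact metrizable space.

To a state with $n=2^m$ and all $\gamma_i=1/n$, associate the family with density $nf_i(x)$ on $[(i-1)/n,i/n)$. The state with $n=1$, $f_1=1$ is an example. Let $X$ be the closure of the set of all these families.

For such a state, $\int\varphi\,d\mu_x-\int_0^1\varphi$ belongs to $\mathcal W$. Consequently, every $\mu\in X$ satisfies (2.1) for continuous $\varphi$, with $\int\varphi\,d\mu_y$ in place of $\varphi(s(y))$.

For $l\ge1$ let $B=B_l(0)$ and
$$O_l=\Big\{\mu\in X:\ \int_B\operatorname{Var}(\mu_x)\,dx<1/l\Big\}.$$
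This set is open in $X$, because the $L^2$ norm of $x\mapsto\int u\,d\mu_x(u)$ is weakly lower semicontinuous.

Let us show that $O_l$ is dense. Splitting every $f_i$ into two equal halves gives a state with the same family $\mu$. This is where the condition $f_i^2\in\mathcal A$ is used. So $n$ may be taken as large as we wish. Next,
$$\operatorname{Var}(\mu_x)\le n^{-2}+\sum_{i<j}f_i(x)f_j(x).$$
Put $J=\sum_{i<j}\int_Bf_if_j$, and apply Lemma 7 to the pair $i<j$ with the largest integral, which is at least $2J/n^2$. The sum of the other terms of $J$ does not change, because $f_i+f_j$ does not. So an arbitrarily small weak perturbation reduces $J$ to at most $(1-n^{-2})J$. Finitely many repetitions lead into $O_l$.

By the Baire theorem, some $\mu$ belongs to every $O_l$. Then $\mu_x=\delta_{s(x)}$ a.e. for a Borel function $s$, and (2.1) holds for continuous $\varphi$. Both sides of (2.1) are integrals of $\varphi$ against finite measures. These measures coincide, so (2.1) holds for all bounded Borel $\varphi$. ∎

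The restriction to a disc when $p=2$ comes from Lemma 5. The error $e_k$ contains a term linear in $w_k$, and the far part of the proof needs it to decay like $1/r$. Planar waves decay only like $r^{-1/2}$. We do not know whether Theorem 1 holds with $G=\mathbb R^2$.

## 6. SIGNALS THAT CANNOT BE HIDDEN

*Proof of Theorem 2.* Take $R=1$. Identity (2.2) says that $\nabla(f*K_1)=0$. The trace of (2.3) says that $\Delta(f*K_2)=0$, so for bounded $f$ the function $f*K_2$ is constant.

c) The Bessel functions $J_{p/2+1}$ and $J_{p/2+2}$ have no common positive zero [11, §15.22]. So $\hat f$ is supported at the origin, and the bounded function $f$ is constant.

b) Differentiating (2.2) gives $f(x+1)+f(x-1)=\int_{x-1}^{x+1}f$ a.e. The right side is continuous and integer valued, hence constant. Differentiating it gives $f(x+1)=f(x-1)$ a.e. So $f$ is constant.

a) Suppose that $1_E*K_q$ is constant, and let $\Gamma=\partial E$. Write $x=(x_1,x')$.

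If $y\in\Gamma$ and $e_1$ is normal to $\Gamma$ at $y$, write $\Gamma$ near $y$ as
$$x_1=y_1+\tfrac12(x'-y')^TS_y(x'-y')+o(|x'-y'|^2).$$
Put $\Theta_y(u)=\pm e^{iu^TS_yu/2}$, with the sign of the first component of the outer normal. For all other $y$ put $\Theta_y=0$.

If $\psi_\tau\to\psi$ in the Schwartz space as $\tau\to\infty$, then
$$\tau^{\frac{p-1}2}\int_E\partial_1\big[e^{i\tau(x_1-y_1)}\psi_\tau(\sqrt\tau(x-y))\big]dx\to\int\psi(0,u)\Theta_y(u)\,du.\tag{6.1}$$
To see this, localize near $y$, apply the divergence theorem and rescale by $\sqrt\tau$. When $e_1$ is not normal, use the Riemann–Lebesgue lemma.

Let $\hat\phi\in C_c^\infty$ and $g_\tau=e^{i\tau x_1}\phi(\sqrt\tau x)$. Use the asymptotics of $J_\nu$, $\nu=p/2+q$, and the expansion $|\tau e_1+\sqrt\tau\xi|=\tau+\sqrt\tau\xi_1+|\xi'|^2/2+o(1)$. They give
$$K_q*g_\tau=\tau^{-\nu-1/2}\sum_\pm e^{i\tau(x_1\pm1)}\phi_\tau^\pm(\sqrt\tau(x\pm e_1)),\qquad\phi_\tau^\pm\to\alpha_\pm e^{\mp i\Delta'/2}\phi.$$
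Here the convergence is in the Schwartz space, $|\alpha_+|=|\alpha_-|\ne0$, and $\Delta'$ is the Laplacian in $x'$.

By assumption, $\int_E\partial_1(K_q*g_\tau)(x-y-e_1)\,dx=0$. So (6.1) yields
$$\Theta_{y+2e_1}=c\,e^{-i\Delta'}\Theta_y,\qquad|c|=1.$$

Fix $y\in\Gamma$ and rotate so that $e_1$ is normal there. For every integer $m\ge0$, the distribution $e^{-im\Delta'}\Theta_y$ is nonzero and is a unimodular multiple of $\Theta_{y+2me_1}$. So it has modulus one. On the other hand, its modulus is $|\det(I-2mS_y)|^{-1/2}$ whenever this determinant is nonzero. The determinant is thus a bounded polynomial in $m$, and $S_y=0$.

Consequently $\Gamma$ is a locally finite union of disjoint, hence parallel, hyperplanes $x_1=t_i$. Put $\mu=q+(p-1)/2>0$. Integrating out $x'$ and differentiating in $x_1$, one obtains
$$\sum_i\pm\big(1-(t-t_i)^2\big)_+^\mu=0.$$
Set $t=t_i+1+u$. Near $u=0$ all the terms are analytic, except those coming from $t_i$ and possibly from $t_i+2$. So the function
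$$(-u)_+^\mu(2+u)^\mu+\iota\,u_+^\mu(2-u)^\mu$$
is analytic at zero for some $\iota\in\{0,\pm1\}$. This forces $\mu\in\mathbb Z$ and $(2+u)^\mu=|\iota|(2-u)^\mu$ for small $u>0$, which is impossible. ∎

## APPENDIX

*Proof of Lemma 1.* We find a function $a$ that is constant along lines. This problem is invariant under dilations, so let $\lambda=1$.

Using a radial dyadic partition of unity, write $e=\sum e_D$, $D=1,2,4,\dots$. Here $e_D$ is supported in $|x|\le2D$, and its derivatives listed in the lemma are $O(\epsilon D^{-2/3})$.

Let $p=2$, and let $t,d$ be the coordinates along and across $\theta$. Radon's inversion formula [5, Ch. I] says that $e_D=Pa_D$, where $a_D$ is a constant times the Hilbert transform in $d$ of $\int\partial_de_D\,dt$.

Suppose that $h$ is supported in $|x|\le2D$, and that $h$, $\nabla h$ and $\Omega h$ are bounded by 1, where $\Omega=t\partial_d-d\partial_t$. Then
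$$\Big|\int\partial_dh\,dt\Big|\le CD^{1/2}.$$
Indeed, this is clear for the part $|t|\le D^{1/2}$. On the rest, write $\partial_dh=(\Omega h+d\,\partial_th)/t$ and integrate the second term by parts.

Apply this estimate to multiples of $e_D$ and $\partial_de_D$. The function $\int\partial_de_D\,dt$ and its $d$-derivative are then $O(\epsilon D^{-1/6})$, and they are supported in $|d|\le2D$. Hence $a_D\in C_0$ and $|a_D|\le C\epsilon D^{-1/6}\log(2D)$. The series $\sum a_D$ converges uniformly.

Let $p=3$. For each unit vector $n$, apply the planar formula in every plane orthogonal to $n$, with the origin on the axis $\mathbb Rn$. This gives functions $a_{D,n}(x,\theta)$, $\theta\perp n$, with the same bound, whose integral over the circle $\theta\perp n$ is $e_D$. Averaging over $n$ gives $e_D=Pa_D$, where $a_D\in C_0$ is a constant times the mean of $a_{D,n}$ over $n\perp\theta$.

In both special cases of the lemma one can take $\epsilon=C\lambda^{-1/3}$. ∎

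*Proof of Lemma 2.* Fix $y$ and put $x=y+m\theta$. The vector $u=x^\perp/|x^\perp|=y^\perp/|y^\perp|$ is tangent to $S$ at $\theta$.

Differentiation of $g(y+m\theta,\theta)$ along $u$ acts on $g$ as $u\cdot(m\nabla_x+\nabla_\theta)$. This operator maps $\Phi$ to $(1+|m|)\Phi_m$. The divergence of $u$ on $S$ is $(p-2)(m-x\cdot\theta)/|x^\perp|$.

Divide the operator and the divergence by $1+|m|$. In the region $|x^\perp|\ge\delta\langle x\rangle$, all the resulting coefficients, as well as $\Phi_m$ and $\nabla_x\Phi$, have bounded derivatives uniformly in $m$. So each integration by parts gains a factor $\lambda^{-1}$.

At most $C\lambda^3$ values of $m$ contribute to (3.2). Each contributes over a set of directions of measure at most $C\lambda^{3(p-1)}\varrho(y)$. Ten integrations by parts therefore give the bound $C\lambda^{-1}\varrho$.

Finally, a derivative $\partial_y$ acts on $g$ as $\partial_x$ and costs at most a factor $\lambda$. A rotation of $y$ acts on $g$ as the joint rotation of $x$ and $\theta$, which leaves $\Phi$ unchanged. This gives the bounds for the derivatives. ∎
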